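\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bbE}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}

\title{A short proof of the posterior eigenstructure rates for the
generalized shrinkage inverse-Wishart prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the dimension is much larger than the sample size, the leading sample
eigenvalues are biased upward. Kim, Lee, Park and Lee introduced the generalized
shrinkage inverse-Wishart (gSIW) prior to remove this bias, and obtained
posterior convergence rates for the spiked eigenvalues and eigenvectors.

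We give a short and elementary proof of these rates. Rotating two columns of the
eigenvector matrix shows that a posterior draw nearly diagonalizes the sample
covariance. Exchanging two columns shows that the leading eigenvalues are matched
with almost the right shape parameters. These two computations replace all volume
and covering estimates on the orthogonal group, and they treat both choices of
hyperparameters at once. The hypotheses are slightly weaker than the original
ones, and the eigenvalue bounds hold for the posterior mean of the absolute error.
\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be a random sample from the $p$-dimensional normal
distribution $N(0,\Sigma)$, with $p/n\to\infty$. In the spiked model of
\citet{johnstone}, a fixed number $k$ of eigenvalues of $\Sigma$ dominate the
others. The aim is to estimate these eigenvalues and their eigenvectors.

On the frequentist side, \citet{paul} and \citet{wangfan} described the sample
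eigenstructure in this model. The latter identified an upward bias of order $p/n$
in the leading sample eigenvalues, and corrected it by subtraction.

On the Bayesian side, \citet{berger} introduced the shrinkage inverse-Wishart
prior, which avoids the repulsion between eigenvalues built into the
inverse-Wishart prior. \citet{kim} gave each eigenvalue its own shape parameter
and called the result the gSIW prior. Their main theorem (Theorem 3.4) states that,
with shape parameters chosen from the data, the posterior attains the rate of the
corrected estimator of \citet{wangfan}. Companion results cover small shape
parameters, the eigenvectors and the whole covariance matrix. For other priors,
\citet{lee} analyzed and debiased the inverse-Wishart posterior, and
\citet{kimlee} obtained rates of the same order as the gSIW rates in an
approximate factor model.

The only earlier proof of the gSIW rates that we know of is that of \citet{kim};
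we refer throughout to its arXiv version. It compares integrals over subsets of
the orthogonal group, using covering numbers of that group and of the Grassmann
manifold, a packing of $O(k)$, the Hoffman--Wielandt and Birkhoff--von Neumann
theorems, and a quantitative rearrangement inequality. Well separated and nearly
equal shape parameters are handled by different arguments, and the main theorem
needs both.

In this paper, we derive the same results by looking at two eigenvectors at a time.
A one-dimensional integral bounds each off-diagonal entry of the sample
covariance, written in the eigenbasis of a posterior draw. Summing these bounds
gives the required concentration, with no estimate of the normalizing constant and
no division into cases. Conditioning on all but two columns or rows of an
orthogonal matrix is the device behind the Gibbs samplers of \citet{hoff} and
\citet{berger}, and \citet{kim} also use it for computation. The off-diagonal sum
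of squares is the classical measure of progress in Jacobi's eigenvalue method
\citep{golub}. Our contribution is to combine the two into a moment bound for the
posterior.

Section~\ref{sec:prior} recalls the prior and the posterior.
Section~\ref{sec:main} states the results and outlines the argument, and
Section~\ref{sec:conclusion} concludes. The Appendix contains complete proofs,
which use no lemma of \citet{kim}.

\section{The gSIW prior and its posterior}\label{sec:prior}

\subsection{Notation}

We write $A\preccurlyeq B$ or $A=O(B)$ when $|A|\le CB$, where $C$ depends only on
$k$ and the constants in the assumptions. We write $A\asymp B$ when this holds in
both directions. The spectral and Frobenius norms are $\|\cdot\|$ and
$\|\cdot\|_F$, and $(dU)$ is the Haar measure on the orthogonal group $O(p)$. The
distribution $\mathrm{InvGam}(\alpha,\beta)$ has density proportional to
$y^{-\alpha-1}e^{-\beta/y}$ on $(0,\infty)$.

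Let $\bfX_n=(X_1,\ldots,X_n)$ and $S=n^{-1}\sum_iX_iX_i^T$, and let $\Sigma_0$ be
the true covariance. The $j$-th largest eigenvalue and a corresponding unit
eigenvector are denoted by $(\lambda_{0,j},\xi_{0,j})$ for $\Sigma_0$, by
$(\hat\lambda_j,\hat\xi_j)$ for $S$, and by $(\lambda_{(j)},\xi_{(j)})$ for
$\Sigma$. For unit vectors we use the loss
\[
\ell(u,v)=1-(u^Tv)^2=\tfrac12\|uu^T-vv^T\|_F^2 .
\]

\subsection{Generalized shrinkage inverse-Wishart prior}

Write $\Sigma=U\Lambda U^T$, where $U\in O(p)$ and the entries of
$\Lambda=\diag(\lambda_1,\ldots,\lambda_p)$ are not ordered. The theory of
\citet{kim} concerns the gSIW prior with $b=1$ and $H=hI_p$ in their notation:
\[
\pi(\Lambda,U)(d\Lambda)(dU)\propto
\prod_{i=1}^p\lambda_i^{-a_i}e^{-h/(2\lambda_i)}\,(d\Lambda)(dU),
\qquad a_1,\ldots,a_p,h>0 .
\]
Hyperparameters chosen from the data are held fixed when the posterior is formed.
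Put
\[
\mu_j=h+n\hat\lambda_j,\qquad m_i=a_i+\frac n2-1,\qquad
\Gamma=[\hat\xi_1,\ldots,\hat\xi_p]^TU,
\]
and
\[
B=U^T(hI_p+nS)U=\Gamma^T\diag(\mu_1,\ldots,\mu_p)\Gamma,\qquad
c_i=B_{ii}=\sum_{j=1}^p\Gamma_{ji}^2\mu_j\le\mu_1 .
\]
The posterior density of $(\Lambda,\Gamma)$ is proportional to
$\prod_i\lambda_i^{-m_i-1}e^{-c_i/(2\lambda_i)}$. As in \citet{kim}, we integrate
out $\Lambda$ and obtain, for $n>6$,
\begin{equation}\label{eq:post}
\pi(\Gamma\mid\bfX_n)\propto\prod_{i=1}^pc_i^{-m_i},
\qquad \lambda_i=\frac{c_i}{2m_i-2}\,Y_i .
\end{equation}
Here the $Y_i\sim\mathrm{InvGam}(m_i,m_i-1)$ are independent of each other and of
$\Gamma$. Each $Y_i$ has mean $1$ and variance $1/(m_i-2)$.

\section{Main Results}\label{sec:main}

Let $k$ be fixed and let $n\to\infty$. We work under the following conditions.
\begin{enumerate}
\item[A1.] $n/p\to0$.
\item[A2.] $c_0\le\lambda_{0,p}\le\lambda_{0,k+1}\le C_0$ for positive constants
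$c_0$ and $C_0$.
\item[A3.] $\lambda_{0,j}-\lambda_{0,j+1}\ge\delta_0\lambda_{0,j}$ for $j\le k$
and a constant $\delta_0>0$, and $\lambda_{0,1}/\lambda_{0,k}$ is bounded.
\item[A4.] $d=p/(n\lambda_{0,k})$ is bounded.
\item[A5.] $a_1\le\cdots\le a_p$, $a_{k+1}\ge n^{3/2}p$ and $h<n$.
\end{enumerate}
For large $n$, these conditions follow from the hypotheses of each of Theorems
3.3--3.5 and Corollary 3.6 of \citet{kim}. We drop their requirements that
$a_k=o(n)$ and that $a_{k+1},\ldots,a_p$ take at most two values. We also drop
their conditions on the spacing of $a_1,\ldots,a_k$ and on an auxiliary radius
$\epsilon$.

The proof rests on the following lemma, which holds for every data set and needs
none of A1--A5. The first assertion comes from rotating two columns of $\Gamma$,
and the second from exchanging them.

\begin{lemma}\label{lem:two}
Under the posterior \eqref{eq:post}, for all $i\ne r$,
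\[
\text{\rm(a)}\quad
\bbE[B_{ir}^2\mid\bfX_n]\le\frac{\bbE[c_i^2+c_r^2\mid\bfX_n]}{m_i+m_r},
\qquad\qquad
\text{\rm(b)}\quad
\bbE\Big[\Big(\frac{c_r}{c_i}\Big)^{m_r-m_i}\Bigm|\bfX_n\Big]=1 .
\]
\end{lemma}

By (a), $B$ is nearly diagonal. Hence each $\hat\xi_j$ with $j\le k$ is close, up
to sign, to some column $\sigma(j)$ of $U$, and $c_{\sigma(j)}\approx\mu_j$. It may
happen that $\sigma(j)\ne j$. By (b), however, two columns are unlikely to be out
of order unless their shape parameters are so close that the order does not matter.
Thus \eqref{eq:post} places $\lambda_{(j)}$ near
\[
\theta_j=\frac{\mu_j}{2m_j-2}=\frac{h+n\hat\lambda_j}{n+2a_j-4}.
\]
The next lemma makes this precise, still for a fixed data set.

\begin{lemma}\label{lem:center}
Let $L\ge1$ be a constant. Suppose that $p\ge n$, $a_1\le\cdots\le a_p$,
$a_k\le Ln$, $a_{k+1}\ge np$, and $\mu_j-\mu_{j+1}\ge\mu_1/L$ for $j\le k$. Define
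\[
\eta=\frac1n+\frac{p}{a_{k+1}}\sum_{l=1}^p\frac{\mu_l^2}{\mu_1^2}.
\]
Then, for $n\ge n_0(k,L)$ and $j=1,\ldots,k$,
\[
\bbE\Big[\Big|\frac{\lambda_{(j)}}{\theta_j}-1\Big|\Bigm|\bfX_n\Big]
\preccurlyeq\frac1{\sqrt n}+\eta,
\qquad
\bbE\Big[\Big(\frac{\lambda_{(j)}}{\theta_j}-1\Big)^2
+\ell(\xi_{(j)},\hat\xi_j)\Bigm|\bfX_n\Big]\preccurlyeq\eta .
\]
\end{lemma}

It remains to insert standard estimates for $S$. Under A1--A4,
Lemma~\ref{lem:sample} provides a constant $\gamma>0$ and, for
$1\le x\le\gamma\sqrt n$, an event $\mathcal E_x$ for the data with
\[
P(\mathcal E_x)\ge1-4e^{-x^2}.
\]
The four results below hold on $\mathcal E_x$ for all large $n$, uniformly in $x$.
They are numbered as in \citet{kim}.

\begin{theorem}\label{thm:small}
Assume A1--A5 and $a_k\preccurlyeq n^{1/2}$. Then, for $i=1,\ldots,k$,
\[
\bbE\Big[\frac{|\lambda_{(i)}-\lambda_{0,i}|}{\lambda_{0,i}}\Bigm|\bfX_n\Big]
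\preccurlyeq\frac{p}{n\lambda_{0,i}}+\frac{x}{\sqrt n}.
\]
\end{theorem}

The first term is the bias of the sample eigenvalue. In the main theorem, the shape
parameters are chosen to cancel it.

\begin{theorem}\label{thm:main}
Assume A1--A5, with $2a_i-4=nt/(\hat\lambda_i-t)$ for $i\le k$ and some
$t\in[\hat\lambda_n,\hat\lambda_{k+1}]$. Then, for $i=1,\ldots,k$,
\[
\bbE\Big[\frac{|\lambda_{(i)}-\lambda_{0,i}|}{\lambda_{0,i}}\Bigm|\bfX_n\Big]
\preccurlyeq\frac1{\lambda_{0,i}}\sqrt{\frac pn}+\frac{x}{\sqrt n}.
\]
\end{theorem}

Taking $x=n^\delta$ with $0<\delta<1/2$ gives the term $O(n^{-1/2+\delta})$ of the
original statements, outside events whose probabilities are summable in $n$. Taking
$x$ constant improves this term to $O_p(n^{-1/2})$. The original statements concern
the signed error, so they follow from ours.

\begin{theorem}\label{thm:vector}
In the setting of Theorem~\ref{thm:small} or~\ref{thm:main}, for $j=1,\ldots,k$,
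\[
\bbE\big[1-|\xi_{0,j}^T\xi_{(j)}|^2\bigm|\bfX_n\big]
\preccurlyeq\frac{p}{n\lambda_{0,j}}+\frac{x^2}{n}.
\]
\end{theorem}

\begin{corollary}\label{cor:cov}
In the setting of Theorem~\ref{thm:small} or~\ref{thm:main},
\[
\bbE\Big[\frac{\|\Sigma-\Sigma_0\|_F^2}{\|\Sigma_0\|_F^2}\Bigm|\bfX_n\Big]
\preccurlyeq\frac{p}{\lambda_{0,1}^2+p}
+\frac{\lambda_{0,1}^2}{\lambda_{0,1}^2+p}
\Big(\frac{p}{n\lambda_{0,k}}+\frac{x^2}{n}\Big).
\]
The ratio $\|S-\Sigma_0\|_F^2/\|\Sigma_0\|_F^2$ satisfies the same bound with
$p^2/n$ in the first numerator.
\end{corollary}

With $x$ constant, Theorem~\ref{thm:vector} gives
$O(p/(n\lambda_{0,j}))+O_p(1/n)$. The remainder in \citet{kim} is $O_p(\zeta_j)$,
where $\zeta_j=\lambda_{0,j}^{-1}\sqrt{p/n}+p/(n^{3/2}\lambda_{0,j})+1/n$. Since
$\zeta_j\ge1/n$, their Theorem 3.5 follows, and so does their Corollary 3.6.

\section{Conclusion}\label{sec:conclusion}

We obtained the gSIW posterior rates from one inequality and one identity for a pair
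of eigenvectors. Low-order moments suffice, so the exponential concentration bounds
that serve as intermediate lemmas in \citet{kim} are neither used nor reproved.
Lemma~\ref{lem:center} involves the data only through the spectrum of $S$. It can
therefore be combined with estimates for the sample covariance under other sampling
distributions.

\appendix
\section{Appendix}

Below, $\bbE$ and $\pi$ denote posterior expectation and probability, and the
conditioning on $\bfX_n$ is suppressed.

\subsection*{Eigenstructure of the sample covariance}

The following estimates are of a standard kind. The splitting used to prove them is
that of \citet{wangfan}.

\begin{lemma}\label{lem:sample}
Assume A1--A4 and let $\tau=n^{-1}\sum_{l>k}\lambda_{0,l}$. There is a constant
$\gamma\in(0,1)$ such that, for large $n$ and $1\le x\le\gamma\sqrt n$, the
following hold on an event $\mathcal E_x$ of probability at least $1-4e^{-x^2}$,
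for all $j\le k<l\le n$:
\begin{gather}
|\hat\lambda_j-\lambda_{0,j}-\tau|\preccurlyeq\lambda_{0,k}x/\sqrt n+\sqrt{p/n},
\qquad|\hat\lambda_l-\tau|\preccurlyeq\sqrt{p/n},\label{eq:values}\\
\hat\lambda_1\asymp\lambda_{0,k},\qquad
\hat\lambda_j-\hat\lambda_{j+1}\ge\delta_0\lambda_{0,k}/2,\qquad
\hat\lambda_{k+1}\preccurlyeq p/n,\label{eq:gaps}\\
\ell(\hat\xi_j,\xi_{0,j})\preccurlyeq d+x^2/n.\label{eq:vectors}
\end{gather}
\end{lemma}

\begin{proof}
We use two published facts. For independent standard normal $g_1,\ldots,g_N$,
weights $w_i\in[0,1]$ and $y>0$,
\[
P\Big(\Big|\sum_iw_i(g_i^2-1)\Big|>2\sqrt{Ny}+2y\Big)\le2e^{-y}
\]
\citep[Lemma 1]{laurent}. Also, there is a set of at most $9^q$ unit vectors $v$ in
$\mathbb R^q$ such that $\|A\|\le2\max_v|v^TAv|$ for every symmetric $q\times q$
matrix $A$ \citep[Lemmas 5.2 and 5.4]{vershynin}. Let $V$ be an $N\times q$
standard Gaussian matrix and $D=\diag(w_i)$. A union bound shows that, with
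probability at least $1-2e^{-x^2}$,
\[
\|V^TDV-\tr(D)I_q\|\le4(\sqrt{Ny}+y),\qquad y=q\log9+x^2 .
\]

Work in the eigenbasis of $\Sigma_0$, so that $\Sigma_0=\diag(D_1,D_2)$ with $D_1$
of size $k$. The $n\times p$ data matrix is $(V_1D_1^{1/2},V_2D_2^{1/2})$, with
$V_1,V_2$ standard Gaussian. Applying the last display to $(V_1,I_n)$ and to
$(V_2^T,D_2/C_0)$ gives an event $\mathcal E_x$ on which
\[
\|S_{11}-D_1\|\preccurlyeq\lambda_{0,k}x/\sqrt n,\qquad
\|V_2D_2V_2^T/n-\tau I_n\|\preccurlyeq\sqrt{p/n}.
\]
Here $S_{11}=D_1^{1/2}V_1^TV_1D_1^{1/2}/n$ is the leading $k\times k$ block of $S$.

The numbers $\hat\lambda_1,\ldots,\hat\lambda_n$ are the eigenvalues of
$V_1D_1V_1^T/n+V_2D_2V_2^T/n$. The first summand has the eigenvalues of $S_{11}$
together with $n-k$ zeros, so Weyl's inequality gives \eqref{eq:values}. Since
$\tau\preccurlyeq p/n=d\lambda_{0,k}$ and $\sqrt{p/n}=o(\lambda_{0,k})$, condition
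A3 then gives \eqref{eq:gaps} if $\gamma$ is small enough.

The off-diagonal block of $S$ satisfies
$\|S_{21}\|^2\le\|V_2D_2V_2^T/n\|\,\|S_{11}\|\preccurlyeq d\lambda_{0,k}^2$.
Expanding $\xi_{0,j}$ in the eigenbasis of $S$ and using \eqref{eq:gaps},
\begin{align*}
\tfrac12\delta_0\lambda_{0,k}\,\ell(\hat\xi_j,\xi_{0,j})^{1/2}
&\le\|(S-\hat\lambda_jI_p)\xi_{0,j}\|\\
&\le\|S_{11}-D_1\|+|\lambda_{0,j}-\hat\lambda_j|+\|S_{21}\|
\preccurlyeq\lambda_{0,k}\big(x/\sqrt n+d+\sqrt d\,\big).
\end{align*}
As $d$ is bounded, this proves \eqref{eq:vectors}.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:two}}

\begin{proof}
(a) Rotate columns $i$ and $r$ of $\Gamma$ in their plane through an angle $\phi$.
This preserves the Haar measure and every $c_l$ with $l\ne i,r$. It also preserves
the eigenvalues of the positive definite block of $B$ indexed by $\{i,r\}$. Write
these eigenvalues as $s(1\pm v)$, with $s>0$ and $0\le v<1$. Along an orbit of the
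rotation,
\[
c_i=s(1+z),\qquad c_r=s(1-z),\qquad B_{ir}^2=s^2v^2\sin^2\psi,\qquad z=v\cos\psi,
\]
where $\psi=2\phi+\text{const}$. Put $m=(m_i+m_r)/2$ and $q=m_r-m_i$. By
\eqref{eq:post}, the conditional density of $\psi$ given the orbit is proportional
to
\[
(1+z)^{-m_i}(1-z)^{-m_r}=(1-z^2)^{-m}e^{q\artanh z}.
\]
Fold $\psi$ onto $[0,\pi/2]$ by the maps $\psi\mapsto-\psi$ and
$\psi\mapsto\pi-\psi$, which preserve $\sin^2\psi$. With $\kappa=mv^2$, the folded
density is proportional to
\[
e^{\kappa\cos^2\psi}\,w(\psi),\qquad
w(\psi)=\{(1-z^2)e^{z^2}\}^{-m}\cosh(q\artanh z).
\]
Both factors of $w$ are nondecreasing in $z\in[0,1)$. So $w$ is nonincreasing in
$\psi$, while $\sin^2\psi$ is increasing. Two such functions have nonpositive
covariance under any distribution. Hence deleting $w$ from the density, and
renormalizing, can only increase the mean of $\sin^2\psi$.

Integration by parts gives
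$\int_0^{\pi/2}\sin^2\psi\cos^{2l}\psi\,d\psi
=(2l+1)^{-1}\int_0^{\pi/2}\cos^{2l+2}\psi\,d\psi$. Since $2l+1\ge l+1$,
\[
\kappa\int_0^{\pi/2}\sin^2\psi\,e^{\kappa\cos^2\psi}\,d\psi
=\sum_{l\ge0}\frac{\kappa^{l+1}}{l!\,(2l+1)}\int_0^{\pi/2}\cos^{2l+2}\psi\,d\psi
\le\int_0^{\pi/2}e^{\kappa\cos^2\psi}\,d\psi .
\]
Thus the conditional mean of $\kappa\sin^2\psi=mB_{ir}^2/s^2$ is at most $1$, and
$\bbE B_{ir}^2\le\bbE s^2/m$. Now use $s^2\le(c_i^2+c_r^2)/2$.

(b) Multiplying $\prod_lc_l^{-m_l}$ by $(c_r/c_i)^{m_r-m_i}$ has the same effect as
exchanging columns $i$ and $r$ of $\Gamma$. This leaves its Haar integral unchanged.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:center}}

\begin{proof}
For $j\le k$, let $\sigma(j)$ be the first index $i$ that maximizes
$\Gamma_{ji}^2$. Put
\[
\Delta=\sum_{j\le k}(1-\Gamma_{j\sigma(j)}^2),\qquad
Z=\max_{i\le p}|Y_i-1|,\qquad\rho=1+\frac1{2L}.
\]
Let $F$ be the event that some pair with $i\le k$ and $r\le p$ satisfies both
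$m_r>m_i+\sqrt n$ and $c_r\ge\rho c_i$.

\medskip\noindent\emph{Step I. Bounds for $\Delta$, $Z$ and $F$.}
Each row and each column of $(\Gamma_{ji}^2)$ sums to one. For any $j\le k$ and any
$i$, the gap assumption gives
\[
\sum_{r\ne i}B_{ir}^2=(B^2)_{ii}-c_i^2
=\sum_{l<l'}\Gamma_{li}^2\Gamma_{l'i}^2(\mu_l-\mu_{l'})^2
\ge\frac{\mu_1^2}{L^2}\,\Gamma_{ji}^2(1-\Gamma_{ji}^2),
\]
where we kept only the pairs $\{l,l'\}$ that contain $j$. Sum over $i$, and note
that $\sum_i\Gamma_{ji}^2(1-\Gamma_{ji}^2)\ge1-\Gamma_{j\sigma(j)}^2$. Then apply
Lemma~\ref{lem:two}(a). We have $m_i+m_r\ge n-2$ for all pairs, and
$m_i+m_r\ge a_{k+1}$ unless $i,r\le k$. Since
$\sum_ic_i^2\le\|B\|_F^2=\sum_l\mu_l^2$,
\[
\bbE\Delta\le\frac{kL^2}{\mu_1^2}\sum_{i\ne r}\bbE B_{ir}^2
\le\frac{kL^2}{\mu_1^2}
\Big(\frac{2k^2\mu_1^2}{n-2}+\frac{2p}{a_{k+1}}\sum_l\mu_l^2\Big)
\preccurlyeq\eta .
\]
By \eqref{eq:post}, and by Lemma~\ref{lem:two}(b) with Markov's inequality,
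\[
\bbE Z^2\le\sum_{i=1}^p\frac1{m_i-2}\preccurlyeq\frac1n,
\qquad
\pi(F)\le k^2\rho^{-\sqrt n}+kp\,\rho^{-n(p-L)}\preccurlyeq\frac1n .
\]
Let $G=F^c\cap\{\Delta\le\epsilon,\ Z\le\epsilon\}$, where the constant
$\epsilon=\epsilon(k,L)\le1/(4L)$ is chosen in Step III. Markov's inequality gives
$\pi(G^c)\preccurlyeq\eta$.

\medskip\noindent\emph{Step II. Matching the shape parameters on $G$.}
On $G$ we have $\Gamma_{j\sigma(j)}^2>1/2$, so $\sigma(1),\ldots,\sigma(k)$ are
distinct. Let $j\le k$ and $i\notin\{\sigma(1),\ldots,\sigma(j)\}$. Then
$\sum_{l\le j}\Gamma_{li}^2\le\Delta$, and the formula for the diagonal of $B$ gives
\begin{equation}\label{eq:c}
|c_{\sigma(j)}-\mu_j|\le\mu_1\Delta,\qquad c_i\le\mu_{j+1}+\mu_1\Delta .
\end{equation}
Hence $c_{\sigma(j)}-c_i\ge\mu_1/(2L)$. As $c_i\le\mu_1$,
\begin{equation}\label{eq:order}
c_{\sigma(j)}\ge\rho c_i\qquad\text{for all }i\notin\{\sigma(1),\ldots,\sigma(j)\}.
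\end{equation}

Choose $i\le j$ outside $\{\sigma(1),\ldots,\sigma(j-1)\}$. Either $i=\sigma(j)$,
or \eqref{eq:order} applies. Since $F$ does not occur, in both cases
$m_{\sigma(j)}\le m_i+\sqrt n\le m_j+\sqrt n$. Because $m_{k+1}>m_k+\sqrt n$, it
follows that $\sigma$ is a permutation of $\{1,\ldots,k\}$.

Next choose $l\le j$ with $\sigma(l)\ge j$. Either $l=j$, or
$c_{\sigma(l)}\ge\rho c_{\sigma(j)}$ by \eqref{eq:order}. In both cases
$m_j\le m_{\sigma(l)}\le m_{\sigma(j)}+\sqrt n$. Therefore
$|m_{\sigma(j)}-m_j|\le\sqrt n$.

\medskip\noindent\emph{Step III. The ordered eigenvalues.}
On $G$, Step II together with \eqref{eq:post}, \eqref{eq:c} and $\mu_k\ge\mu_1/L$
gives, for $j\le k<i$,
\[
\frac{\lambda_{\sigma(j)}}{\theta_j}
=\frac{c_{\sigma(j)}}{\mu_j}\cdot\frac{m_j-1}{m_{\sigma(j)}-1}\cdot Y_{\sigma(j)}
=1+O(\Delta+n^{-1/2}+Z),
\qquad
\frac{\lambda_i}{\theta_k}\le2L\,\frac{m_k-1}{m_{k+1}-1}\preccurlyeq\frac1p .
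\]
The implied constants do not depend on $\epsilon$. Moreover,
$\theta_j/\theta_{j+1}\ge\mu_j/\mu_{j+1}\ge1+1/L$ for $j<k$. So if $\epsilon$ is
small and $n$ is large, then
$\lambda_{\sigma(1)}>\cdots>\lambda_{\sigma(k)}>\max_{i>k}\lambda_i$ on $G$. In that
case $\lambda_{(j)}=\lambda_{\sigma(j)}$ and
$\ell(\xi_{(j)},\hat\xi_j)=1-\Gamma_{j\sigma(j)}^2\le\Delta$.

Off $G$, we use $\ell\le1$ and
$\lambda_{(j)}\le\mu_1(1+Z)/(n-4)\preccurlyeq\theta_j(1+Z)$. Thus, everywhere,
\[
\Big|\frac{\lambda_{(j)}}{\theta_j}-1\Big|
\preccurlyeq\Delta+n^{-1/2}+Z+\mathbf 1_{G^c},
\qquad
\ell(\xi_{(j)},\hat\xi_j)\le\Delta+\mathbf 1_{G^c}.
\]
Both assertions now follow from Step I and $\Delta^2\le k\Delta$.
\end{proof}

\subsection*{Proof of Theorems \ref{thm:small}, \ref{thm:main} and
\ref{thm:vector}}

\begin{proof}
Work on $\mathcal E_x$. By \eqref{eq:gaps} and $h<n$, we have
$\mu_j-\mu_{j+1}\asymp\mu_1\asymp n\lambda_{0,k}$ for $j\le k$. Also
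$a_k\preccurlyeq n$. This is immediate for Theorem~\ref{thm:small}. For
Theorem~\ref{thm:main} it follows from
$t/(\hat\lambda_k-t)\le\hat\lambda_1/(\hat\lambda_k-\hat\lambda_{k+1})
\preccurlyeq1$. So Lemma~\ref{lem:center} applies with a constant $L$.

We have $\mu_l\preccurlyeq p$ for $k<l\le n$, and $\mu_l=h<n$ for $l>n$. Hence
$\sum_{l>k}\mu_l^2\preccurlyeq np^2\asymp nd^2\mu_1^2$, and A5 gives
\begin{equation}\label{eq:eta}
\eta\preccurlyeq\frac1n+\frac{1+nd^2}{n^{3/2}}
\preccurlyeq\frac1n+\frac{d^2}{\sqrt n}.
\end{equation}
Since $d$ is bounded and $\theta_i\preccurlyeq\lambda_{0,i}$ for $i\le k$,
Lemma~\ref{lem:center} yields
\[
\bbE|\lambda_{(i)}-\lambda_{0,i}|
\preccurlyeq|\theta_i-\lambda_{0,i}|+\lambda_{0,i}/\sqrt n .
\]

In Theorem~\ref{thm:small}, $\theta_i=(\hat\lambda_i+h/n)(1+O(n^{-1/2}))$. So
\eqref{eq:values} gives
$|\theta_i-\lambda_{0,i}|\preccurlyeq p/n+\lambda_{0,i}x/\sqrt n$, as required.

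In Theorem~\ref{thm:main},
$\theta_i=(\hat\lambda_i-t)\{1+h/(n\hat\lambda_i)\}$, which is within $1$ of
$\hat\lambda_i-t$. As $t\in[\hat\lambda_n,\hat\lambda_{k+1}]$, \eqref{eq:values}
gives
\[
|\theta_i-\lambda_{0,i}|\le1+|\hat\lambda_i-\lambda_{0,i}-\tau|+|t-\tau|
\preccurlyeq\sqrt{p/n}+\lambda_{0,i}x/\sqrt n,
\]
as required.

Finally, $\sqrt\ell$ satisfies the triangle inequality. So Lemma~\ref{lem:center},
\eqref{eq:vectors} and \eqref{eq:eta} give
\[
\bbE\,\ell(\xi_{(j)},\xi_{0,j})
\le2\,\bbE\,\ell(\xi_{(j)},\hat\xi_j)+2\ell(\hat\xi_j,\xi_{0,j})
\preccurlyeq d+x^2/n .
\]
This is Theorem~\ref{thm:vector}, because $d\asymp p/(n\lambda_{0,j})$ by A3.
\end{proof}

\subsection*{Proof of Corollary \ref{cor:cov}}

\begin{proof}
Separate the first $k$ terms in the spectral decompositions of $\Sigma$ and
$\Sigma_0$. By the triangle inequality and A2,
\[
\|\Sigma-\Sigma_0\|_F^2\preccurlyeq
\sum_{j\le k}\big\{(\lambda_{(j)}-\lambda_{0,j})^2
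+\lambda_{0,j}^2\,\ell(\xi_{(j)},\xi_{0,j})\big\}
+\sum_{j>k}\lambda_{(j)}^2+p .
\]
In both settings, the preceding proof shows that
$|\theta_j-\lambda_{0,j}|\preccurlyeq\lambda_{0,j}(d+x/\sqrt n)$. By
Lemma~\ref{lem:center}, \eqref{eq:eta} and Theorem~\ref{thm:vector}, the first sum
therefore has posterior mean $O(\lambda_{0,1}^2(d+x^2/n))$. The second sum is at
most $\sum_{i>k}\lambda_i^2$. By \eqref{eq:post}, its posterior mean is
$O(p\mu_1^2/a_{k+1}^2)=O(\lambda_{0,1}^2/n)$. Dividing by
$\|\Sigma_0\|_F^2\asymp\lambda_{0,1}^2+p$ proves the first assertion.

For the second assertion, apply the same inequality with $S$ in place of $\Sigma$.
By Lemma~\ref{lem:sample}, the first sum is again $O(\lambda_{0,1}^2(d+x^2/n))$,
and $\sum_{j>k}\hat\lambda_j^2\preccurlyeq p^2/n$.
\end{proof}

\end{document}
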